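# Exact Capacity Results for the Strongly Asynchronous Massive Access Channel with Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Strongly Asynchronous and Slotted Massive Access Channel (SAS-MAC), each of $e^{n\nu}$ users sends one of $e^{nR}$ messages in a random one of $e^{n\alpha}$ blocks of length $n$. The receiver must recover the block and the message of every user. For $\nu>\alpha/2$, exponentially many blocks contain collisions. This paper proves matching achievability and converse theorems in that regime.

For every finite-alphabet memoryless channel that is invariant under permutations of the users, a multi-letter formula involving a single block gives the capacity region for $0<\nu<\alpha$ and $R\ge\nu$. It holds for all $R\geq0$ if the encoders know the block index. For the modulo-two adder with Bernoulli noise, the region is single-letter:

$$k\nu-(k-1)\alpha\le\max_{0\le\rho\le1/k}\{E_0(\rho)-\rho kR\}\quad\text{for all }k\ge1,$$

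where $E_0$ is Gallager's function. This is proved for $\alpha/2\le\nu<\alpha$ whenever $R\ge\nu$ or $\nu\ge7\alpha/8$, and for all $0<\nu<\alpha$ and $R\geq 0$ in the noiseless case. For additive channels with $K$ users, proportionally many blocks and polynomially many messages, the minimum blocklength is of order $(\log K)^2/\log\log K$, and we find the exact constant.

## I. Introduction

When a very large number of devices report to one access point without coordination, some of their packets overlap, even if each device transmits rarely. Shahi, Tuninetti and Devroye [1] introduced the SAS-MAC as a model of such a network. It has an *occupancy* exponent $\nu$, an *asynchronous* exponent $\alpha$ and a rate $R$, and a mistake about any one user counts as an error.

They derived inner and outer bounds for $\nu<\alpha/2$, where with high probability no two users share a block. They also showed that $\nu>\alpha$ is infeasible. For $\alpha/2\le\nu\le\alpha$ they left open whether any strictly positive triplet $(R,\alpha,\nu)$ is achievable.

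We ask for the exact capacity in that range. The blocks cannot be decoded separately without loss: each user transmits once, so resolving one block removes candidates from all the others. As a result, the largest collisions need not be the hardest ones.

### A. Past work

Strong asynchronism was studied for one user in [2]. A multiuser version with a per-user error criterion, in which a small fraction of packets may be lost, appears in [3]. Synchronous channels whose number of users grows with the blocklength are treated in [4], [5]. We take the permutation-invariant channel model from [5], [6]. Signature codes [7], [8] resolve collisions up to a prescribed size from the output of one block.

Without collisions, user identification is a bipartite matching problem. In [1] it is analyzed by splitting a wrong permutation into cycles and bounding long cycles by transpositions. The related bee identification problem [9], [10] is also analyzed through cycles. Our connected error patterns, and our use of Finner's inequality [16], extend these ideas to blocks with many users.

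With collisions, the problem resembles planted hypergraph matching [11], [12]. The work closest in method is that of Wang and Hu [13] on matching several shuffled databases. They show that a rare subpopulation of atypical objects can prevent exact recovery. For certain Gaussian models they prove a matching bound by restricting maximum likelihood decoding to alignments that are not too atypical. Our counting converse and our decoder rest on the same two principles. The SAS-MAC differs in that the codebook is designed, the users carry messages, and the number of users in a block is unknown.

### B. Contribution

- For every permutation-invariant finite-alphabet channel and $0<\nu<\alpha$, we reduce the SAS-MAC to an optimization over one input distribution for one block (Theorem 1). The formula is multi-letter. It is exact for $R\ge\nu$ in the model of [1], and for all $R\ge0$ if codewords may depend on the block index.

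- For additive channels over a finite abelian group, we give a single-letter capacity region under explicit conditions (Theorem 2). For the binary example of [1], at every noise level, these conditions cover all of $\alpha/2\le\nu<\alpha$ when $R\ge\nu$, and all rates when $7\alpha/8\le\nu<\alpha$. For the noiseless binary channel the region is exact for all $0<\nu<\alpha$ and $R\ge0$.

- On the boundary $\nu=\alpha$, no blocklength of order $\log K$ suffices for an additive channel. We find the sharp asymptotics of the required blocklength when the load is constant and the number of messages is a power of $K$ (Theorem 3).

### C. Paper organization

Section II introduces the single-block problem, and Section III defines the SAS-MAC. Section IV contains the main results, and Section V concludes. Some proofs are deferred to the Appendix.

### D. Notation

Logarithms are natural. We write $[K]=\{1,\dots,K\}$, $x_a^b=(x_a,\dots,x_b)$, $a\vee b=\max\{a,b\}$ and $[a]^+=a\vee0$. The symbol $\mathrm{poly}$ denotes a factor bounded by a fixed polynomial in $n$, and "with high probability" means with probability tending to one. We use the standard estimates for types and shells [15, Ch. 2].

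## II. Single-Block Problem

### A. Problem formulation

Let $\mathcal X,\mathcal Y$ be finite alphabets. For each $k\ge0$, let $Q_k(y|x_1,\dots,x_k)$ be the channel when $k$ users are active. We assume it is invariant under permutations of its inputs, and we use the same symbol for its $n$-fold memoryless extension.

Fix $R\ge0$ and $0<\nu<\alpha$. Put $K=\lceil e^{n\nu}\rceil$, $A=\lceil e^{n\alpha}\rceil$, $M=\lceil e^{nR}\rceil$ and

$$\lambda=\frac KA,\qquad N_k=A\lambda^k,\qquad \beta_k=k\nu-(k-1)\alpha,\qquad L=\Big\lfloor\frac{\alpha}{\alpha-\nu}\Big\rfloor .$$

Up to constant factors, $N_k$ equals both $e^{n\beta_k}$ and the expected number of blocks with $k$ users. Note that $\beta_L\ge0>\beta_{L+1}$.

Let $\mu$ be a distribution on $\mathcal X^n$, and let $1\le j\le k\le L$. Draw words $X_1,\dots,X_k$ independently from $\mu$, and draw $Y\sim Q_k(\cdot|X_1^k)$. Define

$$U=\mu^{j}\big\{\bar x_1^j:\ Q_k(Y|\bar x_1^j,X_{j+1}^k)=Q_k(Y|X_1^k)\big\},\qquad \Lambda=\frac{Q_{k-j}(Y|X_{j+1}^k)}{Q_k(Y|X_1^k)} .$$

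Thus $U$ is the probability that *replacing* $j$ words leaves the likelihood unchanged, and $\Lambda$ is the likelihood ratio for *removing* them. Set

$$\Phi_n(\mu)=\sum_{1\le j\le k\le L}N_k\,\mathbb E\Big[\min\big\{1,MU^{1/j}\big\}+\min\big\{1,\big((M/\lambda)^j\Lambda\big)^{1/(j\vee2)}\big\}\Big],$$

$$\Gamma(R,\alpha,\nu)=\limsup_{n\to\infty}\frac1n\log\inf_\mu\Phi_n(\mu).\tag{1}$$

The *class* of an outcome $(x_1^k,y)$ of positive likelihood is $g=(k,j,q,\ell,u)$. Here $q=Q_k(y|x_1^k)$, $\ell$ is the value of $\Lambda$, and $u$ is the smallest element of $\{1,e^{-1},\dots,e^{-n^2}\}$ with $u\ge U$. Likelihoods depend only on joint types, so there are polynomially many classes. We write $N_g=N_k\,\mathbb P[g]$.

### B. Single-letter bounds

For letters $X_1,\dots,X_k$ drawn independently from a distribution $P$ on $\mathcal X$, define

$$E_{k,j}(\rho)=-\log\mathbb E\sum_{y\in\mathcal Y}\Big(\mathbb E\big[Q_k(y|X_1^k)^{\frac1{1+\rho}}\,\big|\,X_{j+1}^k\big]\Big)^{1+\rho},$$

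$$\tilde E_{k,j}(\rho)=-\log\mathbb E\sum_{y\in\mathcal Y}Q_k(y|X_1^k)^{1-\rho}\,Q_{k-j}(y|X_{j+1}^k)^{\rho}.$$

The first is Gallager's multiple-access function [14]. Also define

$$E_k^*(\rho)=\max_{P'}\min_V\{D(V\|Q_k|P')+\rho I(P',V)\},$$

where $P'$ ranges over distributions on $\mathcal X^k$ and $V$ over channels from $\mathcal X^k$ to $\mathcal Y$.

**Lemma 1.**

(i) *If $0<\nu'<\nu$, then $\Gamma(R,\alpha,\nu')\le\Gamma(R,\alpha,\nu)-(\nu-\nu')/2$.*

(ii) *We have $\Gamma<0$ if, for some $P$ and all $1\le j\le k\le L$,*

$$\beta_k<\sup_{0<\rho\le 1/j}\{E_{k,j}(\rho)-\rho jR\},\qquad \beta_k<\sup_{0<\rho\le 1/(j\vee2)}\{\tilde E_{k,j}(\rho)-\rho j(R+\alpha-\nu)\}.\tag{2}$$

(iii) *If $\Gamma\le0$, then for all $k\ge1$,*

$$\beta_k\le\max_{0\le\rho\le1/k}\{E_k^*(\rho)-\rho kR\}.\tag{3}$$

The proof is in Appendix A.

## III. SAS-MAC Problem

A *packet* is a pair $a=(i,m)\in[K]\times[M]$. A *code*, as in [1], assigns a word $x(a)\in\mathcal X^n$ to each packet. A *clocked code* may use a different assignment $x_t(a)$ in each block $t\in[A]$. Every code is a clocked code.

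Each user $i$ independently draws a uniform pair $(t_i,m_i)\in[A]\times[M]$. It sends the word of $(i,m_i)$ in block $t_i$ and is idle elsewhere. We call $\omega=(t_i,m_i)_{i\in[K]}$ the *configuration*, and write $\omega_t$ for the set of packets in block $t$.

Given $\omega$, the block outputs $Y_t\in\mathcal Y^n$ are independent, and $Y_t$ is produced by $Q_{|\omega_t|}$ from the words sent in block $t$. The decoder forms an estimate $\hat\omega(Y_1,\dots,Y_A)$, and the global probability of error is $P_e=\mathbb P[\hat\omega\ne\omega]$.

A triplet $(R,\alpha,\nu)$ is *achievable* if $P_e\to0$ for some sequence of codes. The *capacity region* is the closure of the set of achievable triplets. The *clocked capacity region* is defined in the same way.

## IV. Main Results for the SAS-MAC with Collisions

We first state the general theorem and prove its two directions. We then turn to additive channels, and finally to constant load.

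### A. Users with a permutation-invariant channel

**Theorem 1.** *Let $0<\nu<\alpha$ and $R\ge0$.*

(a) *If $\Gamma(R,\alpha,\nu)<0$, then $P_e\to0$ for some sequence of clocked codes. If also $R\ge\nu$, the triplet is achievable without a clock.*

(b) *If $\Gamma(R,\alpha,\nu)>0$, every sequence of clocked codes has $\limsup P_e\ge1/2$.*

*Consequently, within $0<\nu<\alpha$, the clocked capacity region is the closure of $\{\Gamma\le0\}$, and the capacity region coincides with it on $R\ge\nu$.*

The last sentence follows from Lemma 1(i). Suppose that triplets with $\Gamma\le0$ converge to $(R,\alpha,\nu)$. Lowering their occupancy exponents by vanishing amounts makes $\Gamma$ negative. If $R\ge\nu$, this can be done so that each occupancy exponent is also at most the corresponding rate.

In particular, (3) is an outer bound for every permutation-invariant channel, and (2) is an inner bound for $R\ge\nu$.

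**Example 1 (OR channel).** Let the output be the Boolean OR of binary inputs. Fix $\nu/\alpha\in(1/2,1)$ so that $\alpha/(\alpha-\nu)$ is not an integer. For all sufficiently small $\alpha$, the supremum of achievable rates is

$$\frac{\log2}{L}-\beta_L .$$

The upper bound is (3) with $k=L$, since $E_L^*(\rho)\le\rho\log2$.

For the lower bound take $P(0)=2^{-1/L}$, so that $E_{L,L}(\rho)=\rho\log2$. For $j<L$, let $s=2^{-j/L}\in(1/2,1)$ and let $h$ be the binary entropy function. Then

$$E_{k,j}'(0)=2^{-(k-j)/L}h(s)\ge \frac{h(s)}{2s}>-\log s=\frac jL\log2 .$$

The strict inequality holds because $h(s)+2s\log s$ is strictly concave on $[1/2,1]$ and vanishes at both ends. Each $\tilde E_{k,j}$ is a positive constant on $(0,1/2]$. Hence, for small $\alpha$, every $R<(\log 2)/L-\beta_L$ satisfies (2), and such an $R$ can be taken larger than $\nu$.

### B. Achievability

We will use the argument again with other classes. So, for now, allow any partition of the positive-likelihood outcomes of each pair $(k,j)$ into polynomially many classes. We require only that it be unaffected by reordering the first $j$ words or the last $k-j$ words.

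A *label* $\tau=(c,j,j',g,g')$ describes an error in one block: $c$ packets are kept, $j$ are removed, and $j'$ are inserted. We require $j+j'\ge1$ and $c+(j\vee j')\le L$. Here $g$ is a class for $(c+j,j)$, omitted if $j=0$, and $g'$ is a class for $(c+j',j')$, omitted if $j'=0$.

For tuples $x,x',z$ of $j,j',c$ words, define

$$F_\tau(x,x',z)=\sum_y\sqrt{Q_{c+j}(y|x,z)\,Q_{c+j'}(y|x',z)}\;\mathbf 1\{(x,z,y)\in g,\ (x',z,y)\in g'\}.$$

Let $B_\tau$ be the mean of $F_\tau$ for independent words drawn from $\mu$. Let $N_\tau=\min\{N_g,N_{g'}\}$, ignoring an omitted class. With $d=(j+j')/2$, put

$$b_\tau=A\lambda^c(M\lambda)^d\,N_\tau^{[d-1]^+}B_\tau .\tag{4}$$

Finally, let $\kappa$ be $n$ times the total number of classes and labels, so that $\kappa=\mathrm{poly}$.

**Lemma 2.** *Suppose that, for some $\epsilon>0$ and all large $n$, every label with $N_\tau\ge1/\kappa$ satisfies $b_\tau\le e^{-\epsilon n}$. Then $P_e\to0$ for some sequence of clocked codes. If $R\ge\nu$, no clock is needed.*

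We use Finner's inequality [16] in the following form. If $f_1,\dots,f_v\ge0$ are functions of independent random variables, and each variable enters at most two of them, then $\mathbb E\prod_tf_t\le\prod_t(\mathbb Ef_t^2)^{1/2}$.

*Proof.*

*Codebook generation.* Draw all words independently from $\mu$.

*Decoder.* For nonempty $J\subseteq\omega_t$, the words of $J$, the words of $\omega_t\setminus J$ and the output $y_t$ determine a class. Call a configuration of positive likelihood *admissible* if it meets two conditions:

- no block has more than $L$ packets;
- each class $g$ arises from at most $\kappa N_g$ pairs $(t,J)$.

The decoder maximizes the likelihood over admissible configurations.

For the true configuration, the expected number of pairs in class $g$ is at most $N_g$. By Markov's inequality, it is inadmissible with probability at most $N_{L+1}+1/n\to0$.

*Probability of error analysis.* Suppose that $\omega$ is admissible, and that an admissible $\omega'\ne\omega$ is at least as likely. Call a user *wrong* if $(t_i,m_i)\ne(t_i',m_i')$. Form a graph on the blocks where $\omega_t\neq\omega'_t$, with an edge or loop $\{t_i,t_i'\}$ for each wrong user. The likelihood ratio factors over connected components, so it is at least one on some component.

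We record this component as a *pattern*. A pattern consists of $v$ blocks, their true and false packets, and their labels $\tau_t$. Its number of wrong users is

$$s=\sum_tj_t=\sum_tj_t'=\sum_td_t\le Lv.$$

By admissibility, a label $\tau$ appears $v_\tau\le\kappa N_\tau$ times. We take a union bound over patterns with this property.

The true configuration agrees with a given pattern with probability at most $\prod_t(AM)^{-c_t-j_t}$, independently of the codebook. Condition on this event and on the codebook. By the Bhattacharyya bound, the probability that the outputs have the prescribed classes and a likelihood ratio of at least one is at most $\prod_tF_{\tau_t}$.

**Averaging step.** For a clocked code all words in this product are independent, so its mean is $\prod_tB_{\tau_t}$. There are at most $M^s$ choices of false messages.

Without a clock, a wrong user that keeps its message contributes the same word to two different blocks. Call such a word *shared*. Every other word appears in one block only.

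For a subset $D$ of the arguments of $F_\tau$, let $\bar F_{\tau,D}$ be the conditional mean of $F_\tau$ given those arguments. Let $\mathcal E$ be the event that

$$\bar F_{\tau,D}\le\kappa K^{|D|}B_\tau\tag{5}$$

for all $\tau$ and $D$, whenever the arguments in $D$ are words actually transmitted by distinct users. There are at most $K^{|D|}$ such tuples, so Markov's inequality gives $\mathbb P[\mathcal E^c]\le4^L/n$.

Let $D_t$ be the set of shared words of block $t$. These are transmitted words of distinct users, so on $\mathcal E$ we may multiply the $t$-th factor by the indicator of (5). Averaging over the unshared words then leaves a function of $D_t$ with second moment at most $\kappa K^{|D_t|}B_{\tau_t}^2$. By Finner's inequality, the mean of the product is at most

$$K^{s_0}\prod_t\sqrt\kappa\,B_{\tau_t},$$

where $s_0=\frac12\sum_t|D_t|$ is the number of shared words.

Now sum over the false messages. Each wrong user contributes $K$ if it keeps its message, and $M-1$ in total otherwise. If $R\ge\nu$, then $K\le M$. In both models, the sum is therefore at most $(2M)^s\prod_t\sqrt\kappa B_{\tau_t}$.

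**Counting step.** Fix $v$ and the sequence of labels. There are at most $A^v/v!$ sets of blocks and at most $\prod_t(KM)^{c_t+j_t}$ choices of true packets. There are at most $s!$ ways to redistribute the wrong users. Using $v!\ge(v/e)^v$ and $s!\le(Lv)^s$, the total contribution is at most

$$\frac{A^v}{v!}\,s!\,(2M)^s\prod_t\lambda^{c_t+j_t}\sqrt\kappa B_{\tau_t}\ \le\ \prod_t\Big(\mathrm{poly}\cdot A\lambda^{c_t}(M\lambda)^{d_t}v^{[d_t-1]^+}B_{\tau_t}\Big).\tag{6}$$

The empirical entropy of the labels is at most $\log\kappa$, which means that $\prod_t(v/v_{\tau_t})\le\kappa^v$. Hence

$$\prod_tv^{[d_t-1]^+}\le\kappa^{Lv}\prod_tv_{\tau_t}^{[d_t-1]^+}\le\kappa^{2Lv}\prod_tN_{\tau_t}^{[d_t-1]^+}.$$

So (6) is at most $\prod_t(\mathrm{poly}\cdot b_{\tau_t})$. Every label that appears has $N_\tau\ge1/\kappa$, and there are at most $\kappa^v$ label sequences. The average probability of error is thus at most

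$$o(1)+\sum_{v\ge1}\big(\mathrm{poly}\cdot e^{-\epsilon n}\big)^v\to0.\tag{7}$$

∎

*Proof of Theorem 1(a).* Choose $\epsilon>0$ and $\mu=\mu_n$ with $\Phi_n(\mu)\le e^{-2\epsilon n}$ for large $n$, and use the classes of Section II. For large $n$, every class with $N_g\ge1/\kappa$ satisfies

$$N_gMu^{1/j}\le e^{-\epsilon n},\qquad N_g\big((M/\lambda)^j\ell\big)^{1/(j\vee2)}\le e^{-\epsilon n}.\tag{8}$$

Indeed, the contribution of the class to $\Phi_n$ is far smaller than $N_g$, so the truncations at one play no role. Rounding $U$ up to $u$ costs at most a factor $e$, except when $u=e^{-n^2}$, and then the first inequality is immediate.

Consider a label with $N_\tau\ge1/\kappa$ and $j,j'\ge1$. Let $\pi(z,y)=\mu^j\{x:(x,z,y)\in g\}$, and define $\pi'$ likewise. Then $\pi\le u$ and $\mathbb E_z\sum_yq\,\pi(z,y)=\mathbb P[g]$. By the Cauchy–Schwarz inequality,

$$B_\tau=\mathbb E_z\sum_y\sqrt{qq'}\,\pi\pi'\le\sqrt{u\,\mathbb P[g]\;u'\,\mathbb P[g']}.$$

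Since $N_\tau^{d-1}\le N_g^{(j-1)/2}N_{g'}^{(j'-1)/2}$, it follows that

$$b_\tau\le\big(N_gMu^{1/j}\big)^{j/2}\big(N_{g'}M(u')^{1/j'}\big)^{j'/2}\le e^{-\epsilon n}.$$

If instead $j'=0$, then $B_\tau=\mathbb P[g]\sqrt\ell$, and so

$$b_\tau=\big(N_g^{\,j\vee2}(M/\lambda)^j\ell\big)^{1/2}\le e^{-\epsilon n}.$$

The case $j=0$ is symmetric, and Lemma 2 applies. ∎

### C. Converse

*Proof of Theorem 1(b).* There are $\epsilon>0$ and infinitely many $n$ such that $\Phi_n(\mu)\ge e^{2\epsilon n}$ for every $\mu$. We work along these $n$. Fix a clocked code and, without loss of generality, a deterministic decoder. Let $\mu_t$ be the distribution of $x_t(a)$ for a uniform packet $a$.

**Placements.** A *$k$-placement* is a tuple $\xi=(t,a_1,\dots,a_k,y)$, with weight

$$w(\xi)=\frac{Q_k(y|x_t(a_1),\dots,x_t(a_k))}{k!\,(AM)^k}.$$

The weights sum to $N_k/k!$. After normalization, they describe the experiment of Section II with $\mu=\mu_t$ and a uniform $t$.

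List the packets of each block in uniformly random order. Say that $\xi$ *occurs* if block $t$ has the list $(a_1,\dots,a_k)$ and the output $y$. The following facts are immediate from the model.

**Fact 1.** Distinct placements occur together with probability at most the product of their weights.

**Fact 2.** One or two placements, with no repeated block or user, occur with probability at least $1-2\lambda$ times that product.

**Fact 3.** The $k$-placements with a repeated user have total weight at most $\lambda$.

Let $\mathcal G$ be a set of $k$-placements with $w(\mathcal G)\to\infty$. The number of its members that occur has mean $(1-o(1))w(\mathcal G)$ and second moment at most $w(\mathcal G)^2+w(\mathcal G)$. By Chebyshev's inequality,

$$\text{at least } w(\mathcal G)/2 \text{ members of }\mathcal G\text{ occur, with high probability.}\tag{9}$$

**Choice of a class.** Average $\Phi_n(\mu_t)\ge e^{2\epsilon n}$ over $t$. There are polynomially many classes. So for some class $(k,j,q,\ell,u)$, the set $\mathcal G$ of placements in it has a weight $N$ that satisfies one of

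$$N\min\{1,Mu^{1/j}\}\ge e^{\epsilon n},\tag{10}$$

$$N\min\big\{1,\big((M/\lambda)^j\ell\big)^{1/(j\vee2)}\big\}\ge e^{\epsilon n}.\tag{11}$$

The *residue* of $\xi\in\mathcal G$ is the $(k-j)$-placement $z(\xi)=(t,a_{j+1},\dots,a_k,y)$. Exactly $(KM)^jU$ members of $\mathcal G$ share this residue. Since $U\ge(KM)^{-j}>e^{-n^2}$, we have $u/e<U\le u$. The set $\mathcal Z$ of residues therefore satisfies

$$\frac{|\mathcal Z|\,q}{(AM)^k}\le\frac{e\,k!\,N}{(KM)^ju}.\tag{12}$$

Let $r=\lceil N/2\rceil$. Let $\mathcal O$ be the set of outputs $\mathbf y$ for which, under the configuration $\hat\omega(\mathbf y)$, at least $r$ blocks form members of $\mathcal G$ in some ordering of their packets. For each $\mathbf y\in\mathcal O$, fix $r$ such placements in distinct blocks. By (9),

$$1-P_e\le o(1)+\Sigma,\qquad \Sigma:=(AM)^{-K}\sum_{\mathbf y\in\mathcal O}\mathbb P[\mathbf y\,|\,\hat\omega(\mathbf y)].$$

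**Case 1: (10) holds.** Describe $\mathbf y\in\mathcal O$ by four items:

1. the set of its $r$ residues;
2. the set of the $jr$ users in the first $j$ positions of its chosen placements;
3. the blocks and messages of the other $K-kr$ users;
4. the outputs of the other blocks.

This description determines $\mathbf y$. The likelihood is $q^r$ times the likelihood of the other blocks, and the latter sums to one over item 4. Using (12) and (10),

$$\Sigma\le\frac{(|\mathcal Z|q)^r}{r!}\,\frac{K^{jr}}{(jr)!}\,(AM)^{-kr}\le\Big(\frac{2e^{j+2}k!}{(rM)^ju}\Big)^r\to0 .$$

**Case 2: (11) holds with $j\ge2$.** Delete from $\hat\omega(\mathbf y)$ the first $j$ users of each chosen placement. This multiplies the likelihood of $\mathbf y$ by $\ell^r$. There are at most $\binom K{jr}(AM)^{K-jr}$ reduced configurations, and the likelihood under each sums to one over $\mathbf y$. By (11),

$$\Sigma\le\binom K{jr}(AM)^{-jr}\ell^{-r}\le\Big(\frac{e^j}{(rM/\lambda)^j\,\ell}\Big)^r\to0 .$$

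**Case 3: (11) holds with $j=1$, and (10) fails.** Appendix B shows that, with high probability, some other configuration has exactly the same likelihood as the true one. The prior is uniform, so $P_e\ge1/2-o(1)$. ∎

### D. Users with an additive channel

Let $\mathcal X=\mathcal Y$ be a finite abelian group, and let

$$Y=X_1+\dots+X_k+Z,\qquad Z\sim P_Z .$$

The example in [1] is the *binary channel*, with $\mathcal X=\mathbb Z_2$ and $Z\sim\mathrm{Ber}(\delta)$, where we allow $0\le\delta<1/2$.

For a distribution $V$ on $\mathcal X$, put $D_V=D(V\|P_Z)$ and $I_V=\log|\mathcal X|-H(V)$. Gallager's function is

$$E_0(\rho)=\rho\log|\mathcal X|-(1+\rho)\log\sum_zP_Z(z)^{\frac1{1+\rho}}=\min_V\{D_V+\rho I_V\}.$$

Let $C=\log|\mathcal X|-H(P_Z)$ and $B(x)=\sum_z\sqrt{P_Z(z)P_Z(z+x)}$. For uniform $X$, put

$$R_0=-\log\mathbb E\,B(X)=E_0(1),\qquad R_2=-\log\mathbb E[B(X)^2].$$

The constant $R_2$ is the transposition exponent of [9], [10]. Since $B\le1$, and by Jensen's inequality, $R_0\le R_2\le2R_0$.

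**Theorem 2.** *Let $0<\nu<\alpha$ and $R\ge0$, and assume one of the following:*

(a) *the channel is additive, $\alpha\le R_0$, and either $R\ge\nu$ or $\alpha+\nu\le R_2$;*

(b) *the channel is binary, $\nu\ge\alpha/2$, and either $R\ge\nu$ or $\nu\ge7\alpha/8$;*

(c) *the channel is binary and $\delta=0$.*

*Then $(R,\alpha,\nu)$ is in the capacity region if and only if*

$$k\nu-(k-1)\alpha\le\max_{0\le\rho\le1/k}\{E_0(\rho)-\rho kR\}\qquad\text{for all }k\ge1.\tag{13}$$

**Remark 1.** The restriction $\rho\le1/k$ has a simple meaning. About $e^{n(\beta_k-D_V)}$ blocks have $k$ users and noise type $V$. Even if all other users are known, each user in these blocks must still convey its message and which of these blocks it occupies. Condition (13) says that $k(R+\beta_k-D_V)\le I_V$ whenever $D_V<\beta_k$.

*Proof.*

**Converse.** Additive test channels show that $E_k^*\le E_0$. Hence (13) follows from Theorem 1(b) and Lemma 1(iii). The condition is closed, so it holds on the capacity region.

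**Achievability in case (a).** Assume (13), and lower $\nu$ by an arbitrarily small $\eta>0$. It suffices to achieve the new triplet. For it, each $k$ has some $\rho\in[0,1/k]$ with

$$\beta_k+\eta\le E_0(\rho)-\rho kR,\tag{14}$$

and either $R\ge\nu$ or $\alpha+\nu<R_2$.

*Codebook generation.* Let $\mu$ be uniform on $\mathcal X^n$. Take as classes the triples $(k,j,V)$, where $V$ is the noise type. Then $N_g\le N_ke^{-nD_V}$.

*Probability of error analysis.* The function $F_\tau(x,x',z)$ depends only on $\Delta=\sum x-\sum x'$, which is uniform. The sum of $\sqrt{P_Z^n}$ over the type class of $V$ is at most $|\mathcal X|^{n/2}e^{-n(D_V+I_V)/2}$. Its sum over all of $\mathcal X^n$ is $|\mathcal X|^{n/2}e^{-nR_0/2}$.

The mean $B_\tau$ is $|\mathcal X|^{-n}$ times a product of two such sums. For $N_\tau\ge1/\kappa$, substitution in (4) gives $b_\tau^2\le\kappa\,\phi\phi'$. Here, with $k=c+j$,

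$$\phi=\begin{cases}\big(N_ke^{-nD_V}M\big)^je^{-nI_V},&j\ge1,\\ N_c\,e^{-nR_0},&j=0,\end{cases}$$

and $\phi'$ is defined in the same way from $j'$ and $V'$.

If $j=0$, then $\phi=O(1)$ because $\alpha\le R_0$. If $j\ge1$, then $\gamma:=\beta_k-D_V>-\eta$ for large $n$, because $N_g\ge1/\kappa$. By (14),

$$0<\gamma+\eta\le\rho(I_V-kR)\le I_V/k-R .$$

Hence $I_V\ge j(R+\gamma+\eta)$ and $\phi=O(e^{-\eta n})$. Since $j+j'\ge1$, the hypothesis of Lemma 2 holds with $\epsilon=\eta/3$. This settles the case $R\ge\nu$.

Now assume $\alpha+\nu<R_2$ instead. Only the averaging step of Lemma 2 needs to change. Let $\Delta_t$ be the difference in block $t$ of a pattern, and consider the subgraph whose edges are the shared words.

Suppose first that some wrong user changes its message. The pattern is connected, so each component of the subgraph has a block whose $\Delta_t$ contains an unshared word. Root a spanning tree of the component at that block, and list its blocks from the leaves to the root. Each $\Delta_t$ then contains a word that is absent from all earlier ones. So the $\Delta_t$ are independent and uniform, and $\mathbb E\prod_tF_{\tau_t}=\prod_tB_{\tau_t}$.

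Suppose next that every wrong user keeps its message. The same argument shows that all but one of the $\Delta_t$ are independent and uniform. Therefore

$$\mathbb E\prod_tF_{\tau_t}\le|\mathcal X|^n\prod_tB_{\tau_t}.$$

For $v\ge v_0:=2\log|\mathcal X|/\epsilon$, the extra factor is at most $e^{\epsilon nv/2}$, and (7) still tends to zero.

For $v<v_0$, Finner's inequality gives $\mathbb E\prod_tF_{\tau_t}\le e^{-nvR_2/2}$. There are no false messages to choose. Since $d_t\ge1/2$, each of the polynomially many label sequences contributes at most

$$O(1)\prod_tA\lambda^{c_t+d_t}e^{-nR_2/2}\le O(1)\big(AKe^{-nR_2}\big)^{v/2},\tag{15}$$

which is exponentially small.

**Achievability in case (b).** We show that (13) implies the hypotheses of case (a). Let $V\propto\sqrt{P_Z}$, so that $D_V+I_V=R_0$. Appendix C proves that, for the binary channel,

$$D_V\le I_V\qquad\text{and}\qquad C\le R_2 .\tag{16}$$

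If $R\ge\nu\ge\alpha/2$, then (13) with $k=1$ gives some $\rho\in[0,1]$ with

$$(1+\rho)\nu\le E_0(\rho)\le D_V+\rho I_V\le(1+\rho)R_0/2 .$$

Hence $\alpha\le2\nu\le R_0$.

If $\nu\ge7\alpha/8$, then (13) with $k=4$ gives $\alpha/2\le\beta_4\le E_0(1/4)\le C/4$. Hence $\alpha\le R_2/2\le R_0$ and $\alpha+\nu\le R_2$.

**Achievability in case (c).** Here $E_0(\rho)=\rho\log2$. After lowering $\nu$ slightly, we have $k(R+\beta_k)<\log2$ for every $k\le L$.

*Codebook generation.* Give the packets the words $(1,x)$, with $x$ sampled from $\mathbb Z_2^{n-1}$ without replacement. For large $n$ we have $KM\le2^{n-2}$. So the joint mass function of any $p$ words is at most $2^p$ times its value under independent sampling.

*Probability of error analysis.* Use one class for each $(k,j)$, so that $N_g=N_k$ and $F_\tau=\mathbf 1\{\Delta=0\}$. The first coordinate rules out labels with $j+j'$ odd. Distinctness of the words rules out $j+j'=2$.

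For the remaining labels, $d\ge2$ is an integer, $c+d\le L$, and $N_\tau\le N_{c+d}$. A pattern involves at most $2Lv$ words. At a cost of $4^L$ per block, we may therefore treat them as independent and uniform on $\mathbb Z_2^{n-1}$. Then

$$b_\tau\le(N_{c+d}M)^d\,2^{1-n},$$

which is exponentially small.

The spanning-tree argument of case (a) now applies. In (15), each factor on the left is replaced by $N_{c+d}2^{(1-n)/2}\le N_22^{(1-n)/2}$. This is exponentially small, because $2\beta_2<\log2$ whenever $L\ge2$. If $L=1$, no label remains. ∎

**Example 2.** For the noiseless binary channel, the capacity region in $0<\nu<\alpha$ is

$$k\big(R+k\nu-(k-1)\alpha\big)\le\log2\qquad\text{for all integers }1\le k<\frac{\alpha}{\alpha-\nu}.$$

Take $R=0$ and $\nu=0.9\alpha$. The boundary is $\alpha=0.4\log2$. It is set by the collisions of five users, although collisions of nine users occur. A signature code that separates all sets of nine users would need $9\nu\le\log2$, which forces $\alpha<0.124\log2$.

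**Remark 2.** For $R=0$ and $k=1$, our converse gives $\nu\le R_0$. This conflicts with Theorem 2 of the arXiv version of [1], whose region contains $(0,3\nu,\nu)$ for every $\nu<C$ when $\delta>0$ is small. Its decoding stage applies a random coding theorem to rearrangements of a single set of codewords, and these rearrangements are not pairwise independent. None of our proofs relies on that theorem.

### E. Users at constant load

When the numbers of users and blocks are proportional, the largest collision grows with $K$. We therefore fix $K$ and ask how long a block must be.

**Theorem 3.** *Consider an additive channel with $C>0$. Fix $\theta>0$, $b\ge0$ and $\varepsilon\in(0,1)$, and let $A=\lceil K/\theta\rceil$ and $M=\lceil K^b\rceil$. As $K\to\infty$, the least blocklength for which some code has $P_e\le\varepsilon$ is*

$$n^*=(1+o(1))\,\frac{f(b)}{C}\,\frac{(\log K)^2}{\log\log K},\qquad f(b)=\begin{cases}(1+b)^2/4,&b\le1,\\ b,&b\ge1.\end{cases}$$

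*Proof.* Let $k_0=\log K/\log\log K$. Note that $f(b)=\max_{0\le x\le1}x(1+b-x)$. By Stirling's formula, $k!=K^{k/k_0+o(1)}$ uniformly in $k\le2k_0$.

**Converse.** Fix $x\in(0,1)$ and let $k=\lfloor xk_0\rfloor$. A given block has exactly $k$ users with probability $p=K^{-x+o(1)}$. Two given blocks both do so with probability at most $p^2(1-1/A)^{-2k}$. By Chebyshev's inequality, the number $m$ of such blocks is $K^{1-x+o(1)}$ with high probability.

Reveal these blocks, together with the choices of all users outside them. The remaining configuration is uniform on

$$\frac{(km)!}{(k!)^m}M^{km}\ge(mM/e)^{km}$$

values. It is observed through $nm$ uses of a single-user channel of capacity $C$. The strong converse for discrete memoryless channels [15] gives

$$n^*C\ge(1-o(1))\,k\log(mM/e)=\big(x(1+b-x)-o(1)\big)k_0\log K .$$

Optimizing over $x$ gives the lower bound.

**Achievability.** Fix $\eta\in(0,C)$, and let $n=\lceil(f(b)+\eta)k_0\log K/(C-\eta)\rceil$. Draw all words independently and uniformly. Put

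$$\mathcal T=\{z:P_Z^n(z)\ge e^{-n(H(P_Z)+\eta)}\}.$$

Since $n/\log A\to\infty$, the Chernoff bound shows that, with high probability, all $A$ noise vectors lie in $\mathcal T$.

Decode in rounds $k=0,1,2,\dots$. In round $k$, for each unresolved block, look for $k$ packets of distinct unresolved users whose sum differs from the output by an element of $\mathcal T$.

Let $\mathcal U_k$ be the set of users in blocks with at least $k$ users. It is independent of the codebook. As long as no false set is accepted, the unresolved users in round $k$ are exactly those in $\mathcal U_k$. A false set is accepted with probability $|\mathcal T|/|\mathcal X|^n\le e^{-n(C-\eta)}$. Given the configuration, the probability of error is thus at most

$$o(1)+Ae^{-n(C-\eta)}\sum_{k\ge0}(|\mathcal U_k|M)^k .\tag{17}$$

For $k\ge1$ we have $\mathbb E|\mathcal U_k|\le K\theta^{k-1}/(k-1)!$. Apply Markov's inequality with a factor $(\log K)^2$. With high probability, $|\mathcal U_k|\le K^{1-k/k_0+o(1)}$ for all $k\le2k_0$. In particular, $\mathcal U_k$ is empty beyond $(1+o(1))k_0$. The sum in (17) is then at most $\exp\{(f(b)+o(1))k_0\log K\}$, so (17) tends to zero. ∎

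For $b=0$, the length $n^*$ is asymptotically one quarter of $k_0\log K/C$. The latter is the length at which one block could carry the identities of the roughly $k_0$ users in the largest collision.

## V. Discussion and Conclusion

For permutation-invariant channels with $0<\nu<\alpha$, the capacity of the SAS-MAC is decided by one block with at most $L$ users, provided that $R\ge\nu$ or the encoders have a clock. The constraint that each user transmits once enters only through the powers $1/j$ and $1/(j\vee2)$ in $\Phi_n$. For additive channels, under the conditions of Theorem 2, this gives Gallager's exponent with its parameter restricted to $[0,1/k]$ for collisions of size $k$.

Three questions remain open.

First, (1) is a multi-letter expression. The bounds (2) and (3) use independent and jointly chosen inputs, respectively, and we do not claim that they meet for every channel.

Second, without a clock and with $R<\nu$, errors that exchange users while keeping their messages may be decisive, as in bee identification. For the noisy binary channel with $\alpha/2\le\nu<\alpha$, the part left undecided here lies in $R<\nu<7\alpha/8$ and $\alpha>C/2$.

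Third, the decoder in Lemma 2 searches over whole configurations. We do not know whether (13) can be attained in time polynomial in $K$, $A$ and $M$.

## Appendix

### A. Proof of Lemma 1

(i) Multiplying $\lambda$ by $\sigma<1$ multiplies each term of $\Phi_n$ by at most $\sigma^{k-j/(j\vee2)}\le\sigma^{1/2}$. Lowering $\nu$ does not increase $L$, so no new terms appear.

(ii) Take $\mu=P^n$. For $0<\rho\le1/j$ we have $\min\{1,MU^{1/j}\}\le(M^jU)^\rho$. Also,

$$U\le\sum_{\bar x_1^j}\mu^j(\bar x_1^j)\left(\frac{Q_k(Y|\bar x_1^j,X_{j+1}^k)}{Q_k(Y|X_1^k)}\right)^{\frac1{1+\rho}},$$

which gives $\mathbb EU^\rho\le e^{-nE_{k,j}(\rho)}$.

For $0<\rho\le1/(j\vee2)$, the second minimum in $\Phi_n$ is at most $((M/\lambda)^j\Lambda)^\rho$, and $\mathbb E\Lambda^\rho=e^{-n\tilde E_{k,j}(\rho)}$. Under (2), every term of $\Phi_n$ therefore decays exponentially.

(iii) For $k>L$ the claim is trivial, so fix $k\le L$ and take $j=k$. Choose $\mu_n$ with $\Phi_n(\mu_n)\le e^{o(n)}$. Some joint type $P_n'$ of $(X_1,\dots,X_k)$ has probability $\pi\ge1/\mathrm{poly}$.

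For a conditional type $V$ of finite divergence from $Q_k$, let $\mathcal E$ be the event that the inputs have joint type $P_n'$ and that $Y$ lies in their $V$-shell. On $\mathcal E$ the likelihood is a constant $q$. If $s$ is the size of the shell, then

$$\mathbb P[\mathcal E]=\pi sq\ge e^{-nD(V\|Q_k|P_n')}/\mathrm{poly}.$$

Let $s'$ be the size of the corresponding output type class. For each output, the inputs of likelihood $q$ have total mass $U$. Hence $\mathbb P[\mathcal E,\,U\le u]\le s'qu$ for every $u>0$.

Taking $u=\pi s/(2s')$ shows that $U\ge e^{-nI(P_n',V)}/\mathrm{poly}$ with conditional probability at least $1/2$ given $\mathcal E$. The bound on $\Phi_n$ now gives

$$\beta_k\le D(V\|Q_k|P_n')+\big[I(P_n',V)/k-R\big]^++o(1).$$

Pass to a subsequence along which $P_n'\to P'$, and approximate any $V\ll Q_k$ by conditional types. This yields

$$\beta_k\le\min_{V\ll Q_k}\ \max_{0\le\rho\le1/k}\big\{D(V\|Q_k|P')+\rho\,(I(P',V)-kR)\big\}.$$

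The expression is continuous, convex in $V$ and linear in $\rho$. Exchanging the minimum and the maximum proves (3). ∎

### B. Proof of Case 3 of the converse

Put $\Theta=kAM\ell$, so that $w(z(\xi))=\Theta\,w(\xi)$ for $\xi\in\mathcal G$. By (11), $N\ge e^{\epsilon n}$ and $N^2\Theta\ge e^{2\epsilon n}K$. Since (10) fails, $NMu<e^{\epsilon n}$. Hence

$$N\to\infty,\qquad K=o(N^2\Theta),\qquad KMu=o(N\Theta).\tag{18}$$

Call $\xi\in\mathcal G$ *ambiguous* if changing the message of its first packet gives another member of $\mathcal G$. If an ambiguous placement occurs, the likelihood has a tie. So by (9) we are done if the ambiguous placements have weight at least $N/2$.

Otherwise, discard them, along with all placements that repeat a user. Let $\mathcal H_i$ be the set of remaining placements whose first user is $i$, and let $p_i=w(\mathcal H_i)$. Keep only those $i$ with $p_i\ge N/(4K)$. The total remaining weight $N'=\sum_ip_i$ is at least $N/5$ for large $n$. Define

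$$T=\sum_i\frac1{p_i}\sum_{\xi,\xi'\in\mathcal H_i}\mathbf 1\{\xi\text{ and }z(\xi')\text{ both occur}\}.$$

Suppose that $\xi$ and $z(\xi')$ both occur. Their blocks are distinct, since they hold different numbers of packets. Move user $i$ to the block of $\xi'$, and give it the message specified by $\xi'$. The two block likelihoods change from $(q,q\ell)$ to $(q\ell,q)$, which is a tie. It therefore suffices to show that $T>0$ with high probability.

*First moment.* Among placements with first user $i$, those in a given block have weight at most $1/A$. So do those with a given further user in a given position. For fixed $\xi$, the $\xi'$ whose residue shares a block or a user with $\xi$ therefore have weight at most $k^2/A=o(p_i)$. Fact 2 gives

$$\mathbb ET\ge(1-o(1))\,\Theta N'.$$

*Second moment.* Expand $T^2$ over pairs $(\xi_1,\xi_1')$ and $(\xi_2,\xi_2')$. Write $z_a=z(\xi_a')$, and apply Fact 1.

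- Terms with $\xi_1\ne\xi_2$ and $z_1\ne z_2$ contribute at most $(\Theta N')^2$.
- Terms with $\xi_1=\xi_2$ and $z_1\ne z_2$ contribute at most $\Theta^2N'$.
- Terms with $\xi_1\ne\xi_2$ and $z_1=z_2$ contribute at most $\sum_zw(z)\,n(z)^2\le KMu\,\Theta N'$. Here $n(z)\le KMu$ is the number of retained placements with residue $z$.
- Terms with $\xi_1=\xi_2$ and $z_1=z_2$ have $\xi_1'=\xi_2'$, because no retained placement is ambiguous. They contribute at most $\sum_ip_i^{-2}\cdot p_i\cdot\Theta p_i\le K\Theta$.

By (18), the last three contributions are $o((\Theta N')^2)$. Hence $\mathbb P[T>0]\ge(\mathbb ET)^2/\mathbb ET^2\to1$. ∎

### C. Proof of (16)

The first inequality says that the cutoff rate is at most twice the critical rate, which was observed numerically in [9]. It is trivial for $\delta=0$.

For $\delta>0$, let $P_s\propto(e^s,e^{-s})$ and $\psi(s)=\log\cosh s$. Choose $a>0$ with $P_Z=P_{2a}$, so that $V=P_a$. Then

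$$I_V=D(P_a\|P_0)=\int_0^as\,\psi''(s)\,ds,\qquad D_V=D(P_a\|P_{2a})=\int_0^as\,\psi''(2a-s)\,ds .$$

Since $\psi''$ decreases on $[0,\infty)$, we get $D_V\le I_V$.

For the second inequality, put $\sigma=(1-2\delta)^2$. Then $R_2=-\log(1-\sigma/2)$ and $C=\sum_{m\ge1}\sigma^m/(2m(2m-1))$. So

$$R_2-C=\sum_{m\ge1}c_m\sigma^m,\qquad c_m=\frac1{m2^m}-\frac1{2m(2m-1)}.$$

We have $c_m\ge0$ for $m\le3$ and $c_m<0$ for $m\ge4$. Also $\sum_mc_m=0$, because $R_2=C=\log2$ at $\sigma=1$. Hence $R_2-C\ge\sigma^3\sum_mc_m=0$. ∎

## References

[1] S. Shahi, D. Tuninetti and N. Devroye, "The strongly asynchronous massive access channel," arXiv:1807.09934, 2018.

[2] A. Tchamkerten, V. Chandar and G. W. Wornell, "Communication under strong asynchronism," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] V. Chandar and A. Tchamkerten, "A note on bursty MAC," 2015.

[4] X. Chen, T.-Y. Chen and D. Guo, "Capacity of Gaussian many-access channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

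[5] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE Int. Symp. Inf. Theory*, 2017.

[6] R. C. Yavas, V. Kostina and M. Effros, "Random access channel coding in the finite blocklength regime," arXiv:1801.09018, 2018.

[7] I. Bar-David, E. Plotnik and R. Rom, "Forward collision resolution: a technique for random multiple-access to the adder channel," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[8] J. Goseling, Č. Stefanović and P. Popovski, "Sign-compute-resolve for tree splitting random access," arXiv:1602.02612, 2016.

[9] A. Tandon, V. Y. F. Tan and L. R. Varshney, "Error exponent bounds for the bee-identification problem," arXiv:1905.07868, 2019.

[10] R. Tamir and N. Merhav, "Error exponents in the bee identification problem," arXiv:2011.09799, 2020.

[11] U. Adomaityte, A. Toshniwal, G. Sicuro and L. Zdeborová, "Planted matching problems on random hypergraphs," arXiv:2209.03423, 2022.

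[12] L. Villani and D. Yang, "Planted matchings in random hypergraphs," arXiv:2612.05323, 2026.

[13] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892, 2026.

[14] R. G. Gallager, "A perspective on multiaccess channels," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[16] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.
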